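# A Sharp Curvature Threshold for the Generalized Multiplicative Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximization of a concave, logarithmically homogeneous $C^2$ function, with gradient in the interior of the cone, over the unit-trace slice of a symmetric cone of rank $n$. We attach a curvature $\kappa\ge1$ to such a function and show that it determines how the worst-case oracle complexity grows with $n$. Curvature one is equivalent to geodesic convexity of the polar function. In this case the generalized multiplicative gradient method converges with rate $\ln(n)/T$, without gradient log-convexity. For accuracies $n^{-1/3}\le\varepsilon\le1/10$, no randomized first-order method beats it on this class by more than a constant factor. For every fixed $\kappa>1$ and fixed $\varepsilon\le1/10$, the complexity is $n^{(\kappa-1)/(2\kappa-1)}$ up to logarithmic factors. As an application, the method computes the diamond norm of any linear map on $m\times m$ matrices to within a factor $\exp(\varepsilon)$ in $\lceil\ln(2m)/\varepsilon\rceil$ iterations.

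## 1 Introduction

The multiplicative gradient method maximizes a function $F$ over the unit simplex by the update $x_i^{t+1}:=x_i^t\nabla_iF(x^t)$. Zhao [1] extended it to symmetric cones, where it takes the form

$$\hat x^{t+1}:=\exp\big(\ln x^t+\ln\nabla F(x^t)\big),\qquad x^{t+1}:=\hat x^{t+1}/\operatorname{tr}(\hat x^{t+1}).\tag{GMG}$$

Building on Cohen et al. [2] and Lin et al. [3], he proved the rate $\ln(n)/T$ when $F$ is *gradient log-convex*, meaning that $\ln\nabla F$ is convex in the order of the cone. This covers positron emission tomography (PET), $D$-optimal design, quantum state tomography (QST) and a relaxation of the Boolean quadratic problem.

Recently, Chu and Li [4] obtained guarantees on the simplex from bounds on the Hessian. They left open whether any form of their condition works for matrix variables. Thus the questions that motivate [1] have had only partial answers. We phrase them as follows.

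i) Which property of $F$ is responsible for the rate of (GMG)?

ii) Where does the class of problems admitting such a rate end?

iii) How does the complexity change beyond that point?

We answer these questions in terms of a single quantity.

### 1.1 The problem class and its curvature

Let $K$ be the cone of squares of a Euclidean Jordan algebra (EJA) $\mathbb V$ of rank $n$, with identity $e$ and quadratic representation $P(\cdot)$. Let $\mathcal F(K)$ consist of the concave $C^2$ functions $F:\operatorname{int}K\to\mathbb R$ such that

$$F(tx)=F(x)+\ln t\quad\text{and}\quad\nabla F(x)\in\operatorname{int}K,\qquad\forall\,t>0,\ x\in\operatorname{int}K.$$

We consider

$$F^*:=\sup_{x\in\operatorname{ri}C}F(x),\qquad C:=\{x\in K:\operatorname{tr}(x)=1\}.\tag{P}$$

This includes the problem class of [1]. A *solution* of (P) is any limit $x^*\in C$ of a maximizing sequence.

**Definition 1.** Write $H_x:=-\nabla^2F(x)$. The *curvature* $\kappa(F)$ is the infimum of all $\kappa$ such that

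$$\big\langle x,\,P(H_xh)\,\nabla F(x)^{-1}\big\rangle\le\kappa\,\langle h,H_xh\rangle,\qquad\forall\,x\in\operatorname{int}K,\ h\in\mathbb V.\tag{1}$$

Since $H_xx=\nabla F(x)$ and $\langle\nabla F(x),x\rangle=1$, taking $h=x$ shows that $\kappa(F)\in[1,\infty]$. When $K=\mathbb R^n_+$, condition (1) is equivalent to

$$H_x\preceq\kappa\,\operatorname{Diag}\big(\nabla_iF(x)/x_i\big).\tag{2}$$

For $\kappa=1$ this is the condition of [4] with parameters $(\theta,\mu,L)=(-1,0,1)$. For matrices, at a point where $\nabla F(x)=I$, condition (1) bounds $H_x$ by $\kappa$ times the Bures form $\sum_{i,j}2|h_{ij}|^2/(\lambda_i+\lambda_j)$, written in an eigenbasis of $x$.

### 1.2 Main results

**Theorem 1.** *Let $F\in\mathcal F(K)$ with $\kappa(F)=1$, and let $x^0\in\operatorname{ri}C$. For all $T\ge1$, the iterates of (GMG) and their average $\bar x^T:=\frac1T\sum_{t<T}x^t$ satisfy*

$$F^*-F(\bar x^T)\le\frac1T\sum_{t=0}^{T-1}\big(F^*-F(x^t)\big)\le\frac{\ln(1/\lambda_{\min}(x^0))}{T}.$$

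*For $x^0=e/n$ the bound is $\ln(n)/T$.*

This answers the question of [4] for the parameters above, which are those of the QST problem singled out there. The next result explains what curvature one means. Define the *polar function*

$$F^\circ(s):=\sup_{x\in\operatorname{int}K}\big\{F(x)-\ln\langle s,x\rangle\big\},\qquad s\in\operatorname{int}K.$$

We call $F\circ P(a)$, for $a\in\operatorname{int}K$, a *rescaling* of $F$. Geodesics are recalled in Section 2.1.

**Theorem 2.** *For $F\in\mathcal F(K)$, the following are equivalent.*

*(a) $\kappa(F)=1$.*

*(b) $F^\circ$ is geodesically convex.*

*(c) There is a geodesically convex set $D\subseteq\operatorname{int}K$ with $\exp(F(x))=\min_{s\in D}\langle s,x\rangle$ for all $x\in\operatorname{int}K$.*

*(d) For every rescaling $G$ of $F$ and every solution $x^*$ of the corresponding problem (P),*

$$G^*-G(x)\le\langle x^*,\ln\nabla G(x)\rangle,\qquad\forall\,x\in\operatorname{int}K.$$

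For PET, the inequality in (d) underlies the classical analyses in [5–7].

Finally, we determine the complexity. Consider randomized algorithms that query $(F(x),\nabla F(x))$ at points of $\operatorname{int}K$ and output some $\hat x\in\operatorname{ri}C$. Let $\mathcal N(K,\kappa,\varepsilon)$ be the least number of queries that guarantees $F^*-F(\hat x)\le\varepsilon$ with probability at least $1/2$, for every $F\in\mathcal F(K)$ with $\kappa(F)\le\kappa$.

**Theorem 3.** *Let $K$ be any symmetric cone of rank $n$, and let $n^{-1/2}\le\varepsilon\le1/10$. Then*

$$\frac{\ln(n\varepsilon^2)}{40\,\varepsilon}-1\ \le\ \mathcal N(K,1,\varepsilon)\ \le\ \Big\lceil\frac{\ln n}{\varepsilon}\Big\rceil.\tag{3}$$

*For $\kappa>1$ and $\gamma:=(\kappa-1)/(2\kappa-1)$, there is a constant $c_\kappa$, depending only on $\kappa$, such that*

$$\frac{(n\varepsilon^2)^\gamma}{32\,\varepsilon}-1\ \le\ \mathcal N(K,\kappa,\varepsilon)\ \le\ c_\kappa\,\frac{n^\gamma\ln^2n}{\varepsilon}.\tag{4}$$

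*Both upper bounds are achieved by deterministic algorithms.*

Hence (GMG) is optimal on the curvature-one class, up to an absolute constant, when $n^{-1/3}\le\varepsilon\le1/10$. Raising the curvature bound by any fixed amount makes the complexity polynomial in $n$ for every method.

Two limits of Theorem 3 should be noted. The lower bounds concern the whole class, not special families such as PET. Also, (4) identifies the exponent of $n$, but its two sides differ in the exponent of $\varepsilon$.

The exponent at $\kappa=2$ is $1/3$, which is familiar from reweighted least squares [8, 9]. Related exponents occur for $p$-norm oracles in [10]. The closest lower bound to (3) that we know is the $\Omega(1/\varepsilon)$ bound of Aguirre and Ostrovskii [11], for deterministic methods on the different class of entropy-smooth functions.

### 1.3 An application: the diamond norm

The diamond norm of a linear map $\Phi:\mathbb C^{m\times m}\to\mathbb C^{m'\times m'}$ is

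$$\|\Phi\|_\diamond:=\max\big\{\|(\Phi\otimes\mathrm{id}_m)(X)\|_1:\ \|X\|_1\le1\big\},$$

where $\|\cdot\|_1$ is the trace norm. It gives the standard distance between quantum channels and is usually computed by semidefinite programming [12]. The multiplicative weights algorithms of [13, 14] treat related programs with an additive error or a promise gap.

**Corollary 1.** *For every nonzero linear map $\Phi$ on $m\times m$ matrices and every $\varepsilon>0$, $\lceil\ln(2m)/\varepsilon\rceil$ iterations of (GMG) yield a number in $[\exp(-\varepsilon)\|\Phi\|_\diamond,\ \|\Phi\|_\diamond]$.*

The error is relative, and the iteration count involves no other parameter of $\Phi$. The iteration is given explicitly in Section 4.2. Its objective is in general not gradient log-convex.

## 2 Background

### 2.1 Euclidean Jordan algebras and geodesics

We use the notation of [1] and standard facts from [15]. The inner product is $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, scalar functions act through the spectral decomposition, and $\succeq$ is the order induced by $K$. The quadratic representation is $P(k)y=2k\circ(k\circ y)-k^2\circ y$, which equals $kyk$ for matrices. It satisfies $P(k)K\subseteq K$ and $P(k)e=k^2$ for all $k\in\mathbb V$. For a primitive idempotent $q$, we have $P(q)y=\langle q,y\rangle q$.

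For $a\in\operatorname{int}K$, the map $P(a)$ is a self-adjoint automorphism of $K$ with inverse $P(a^{-1})$. Inversion reverses the order on $\operatorname{int}K$. The identities $(P(a)g)^{-1}=P(a^{-1})g^{-1}$ and $P(P(a)k)=P(a)P(k)P(a)$ give

$$P\big(P(a)k\big)\big(P(a)g\big)^{-1}=P(a)P(k)g^{-1}.\tag{5}$$

Consequently, (1) for $F\circ P(a)$ at $(x,h)$ is the same inequality as (1) for $F$ at $(P(a)x,P(a)h)$. In particular, rescaling preserves curvature.

The *geodesic* from $s_0$ to $s_1$ in $\operatorname{int}K$ is

$$\tau\mapsto P(s_0^{1/2})\big(P(s_0^{-1/2})s_1\big)^\tau,\qquad\tau\in[0,1].$$

Inversion and the maps $P(a)$ send geodesics to geodesics. A set is geodesically convex if it contains the geodesic between any two of its points. A function is geodesically convex if it is convex along every geodesic.

We use the Golden–Thompson inequality for EJAs [16, Theorem 5.1]:

$$\operatorname{tr}\exp(x+y)\le\langle\exp x,\exp y\rangle,\qquad\forall\,x,y\in\mathbb V.\tag{6}$$

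We also use the elementary fact that a positive, quasiconcave, $1$-homogeneous function on a convex cone is concave. Thus, for $F\in\mathcal F(K)$, the function $\varphi:=\exp(F)$ is concave, $1$-homogeneous and increasing in the order $\succeq$. Since $x\preceq e$ on $C$,

$$F(e/n)\le F^*\le F(e/n)+\ln n.\tag{7}$$

### 2.2 Calculus rules for the curvature

**Proposition 1.**

*(i) Let $K_2$ be a symmetric cone and $f\in\mathcal F(K_2)$. If a linear map $A$ sends $\operatorname{int}K$ into $\operatorname{int}K_2$, and $A^*$ sends $\operatorname{int}K_2$ into $\operatorname{int}K$, then $\kappa(f\circ A)\le\kappa(f)$.*

*(ii) For $F_1,F_2\in\mathcal F(K)$ and $\mu\in[0,1]$, we have $\kappa((1-\mu)F_1+\mu F_2)\le\max\{\kappa(F_1),\kappa(F_2)\}$.*

*(iii) The function $F_{\det}:=n^{-1}\ln\det$ has curvature one.*

The proof rests on the Jordan form of Kadison's inequality [17, 18], which also extends [1, Proposition 4] to all EJAs. We include a short proof.

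**Lemma 1.** *Let $B$ be a linear map between EJAs that sends the first cone of squares into the second. If $g$ and $Bg$ are interior points of these cones, then $P(Bk)(Bg)^{-1}\preceq B\big(P(k)g^{-1}\big)$ for all $k$.*

*Proof.* Replace $B$ by $P((Bg)^{-1/2})BP(g^{1/2})$ and $k$ by $P(g^{-1/2})k$. By (5), this reduces the claim to the case $g=e$, $Be=e$. Write the spectral decomposition $k=\sum_i\lambda_iq_i$, and put $v_i:=Bq_i\succeq0$ and $b:=Bk$. Then $\sum_iv_i=e$, and

$$0\preceq\sum_iP(\lambda_ie-b)v_i=\sum_i\big(\lambda_i^2v_i-2\lambda_i\,b\circ v_i+P(b)v_i\big)=B(k^2)-b^2.\qquad\square$$

*Proof of Proposition 1.* For (i), let $g:=\nabla f(Ax)$ and $k:=-\nabla^2f(Ax)Ah$. Lemma 1 gives

$$\langle x,P(A^*k)(A^*g)^{-1}\rangle\le\langle Ax,P(k)g^{-1}\rangle\le\kappa(f)\langle h,A^*k\rangle,$$

which is (1) for $f\circ A$. For (ii), apply Lemma 1 to $B(k_1,k_2):=(1-\mu)k_1+\mu k_2$, and then apply (1) to each term. For (iii), rescaling changes $F_{\det}$ by a constant, so it suffices to check (1) at $x=e$. There $\nabla F_{\det}=e/n$ and $H_eh=h/n$, so for $\kappa=1$ both sides equal $\operatorname{tr}(h^2)/n$. $\square$

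## 3 Convergence analysis of (GMG)

For $\kappa\ge1$, put $\sigma:=1-1/\kappa$ and define the mutually inverse functions

$$\exp_\kappa(v):=(1+\sigma v)^{1/\sigma},\qquad\ln_\kappa(\lambda):=(\lambda^\sigma-1)/\sigma.$$

For $\kappa=1$ these are understood as $\exp$ and $\ln$. In all cases $\exp_\kappa''=\kappa^{-1}(\exp_\kappa')^2/\exp_\kappa$.

### 3.1 A growth bound determined by the curvature

The analysis in [1] uses the bound $F^*-F(x)\le\ln\langle x^*,\nabla F(x)\rangle$. Our key step is that curvature one allows the logarithm to be moved inside the inner product.

**Proposition 2.** *If $F\in\mathcal F(K)$ and $\kappa(F)\le\kappa<\infty$, then every solution $x^*$ of (P) satisfies*

$$F^*-F(x)\le\langle x^*,\ln_\kappa\nabla F(x)\rangle,\qquad\forall\,x\in\operatorname{int}K.\tag{8}$$

This follows from a convexity property of the polar function.

**Lemma 2.** *Let $\kappa(F)\le\kappa$, $g\in\operatorname{int}K$ and $s(\tau):=\exp_\kappa(\tau\ln_\kappa g)$. Then $\tau\mapsto F^\circ(s(\tau))$ is convex on $[0,1]$.*

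*Proof.* For $\mu\in(0,1)$, let $F_\mu:=(1-\mu)F+\mu F_{\det}$. Its Hessian is negative definite, and $\kappa(F_\mu)\le\kappa$ by Proposition 1. Optimizing along rays gives, for $s\in\operatorname{int}K$,

$$F_\mu^\circ(s)=\sup_{x\in\operatorname{int}K,\ \langle s,x\rangle=1}F_\mu(x)=1+\sup_{x\in\operatorname{int}K}\{F_\mu(x)-\langle s,x\rangle\}.$$

The slice $\langle s,x\rangle=1$ of $K$ is compact. On it, $F$ and $F_{\det}$ are bounded above, and $F_{\det}\to-\infty$ at the boundary. It follows that $F_\mu^\circ(s)\to F^\circ(s)$ as $\mu\downarrow0$. It also follows that the suprema are attained at a unique interior point $x(s)$, characterized by $\nabla F_\mu(x(s))=s$. By the inverse function theorem, $F_\mu^\circ$ is $C^2$, with

$$\nabla F_\mu^\circ(s)=-x(s),\qquad\nabla^2F_\mu^\circ(s)=H^{-1},\quad\text{where }H:=-\nabla^2F_\mu(x(s)).$$

The points $s(\tau)$ lie in $\operatorname{int}K$ and share one Jordan frame, so $s''=\kappa^{-1}P(s')s^{-1}$. With $h:=H^{-1}s'$, condition (1) gives

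$$\frac{d^2}{d\tau^2}F_\mu^\circ(s(\tau))=\langle h,Hh\rangle-\frac1\kappa\big\langle x(s),P(Hh)s^{-1}\big\rangle\ge0.$$

Convexity is preserved in the limit $\mu\downarrow0$. $\square$

*Proof of Proposition 2.* Take $g:=\nabla F(x)$ in Lemma 2, and let $\psi(\tau):=F^\circ(s(\tau))$. Then $\psi(0)=F^\circ(e)=F^*$. Also $\psi(1)=F(x)$, because $x$ maximizes $F-\langle g,\cdot\rangle$. Using a maximizing sequence that tends to $x^*$ in the definition of $F^\circ$, we get

$$\psi(\tau)\ge F^*-\ln\langle s(\tau),x^*\rangle.$$

By convexity, for $\tau\in(0,1]$,

$$F(x)-F^*\ge\frac{\psi(\tau)-\psi(0)}{\tau}\ge-\frac{\ln\langle s(\tau),x^*\rangle}{\tau}.$$

Since $s(0)=e$ and $s'(0)=\ln_\kappa g$, letting $\tau\downarrow0$ proves (8). $\square$

### 3.2 Proof of Theorem 1

As in [1, 3], inequality (6) gives $\operatorname{tr}(\hat x^{t+1})\le\langle x^t,\nabla F(x^t)\rangle=1$. Therefore

$$\ln x^{t+1}=\ln\hat x^{t+1}-\ln(\operatorname{tr}\hat x^{t+1})\,e\succeq\ln x^t+\ln\nabla F(x^t).$$

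Summing over $t$ and using $\ln x^T\preceq0$, we obtain

$$\sum_{t=0}^{T-1}\ln\nabla F(x^t)\preceq-\ln x^0\preceq\ln\big(1/\lambda_{\min}(x^0)\big)\,e.\tag{9}$$

Take the inner product with $x^*$ and apply (8) with $\kappa=1$ to each term. This proves the second inequality of the theorem. The first follows from the concavity of $F$. $\square$

### 3.3 Proof of Theorem 2

Assume (a). Every rescaling has curvature one, so (d) follows from Proposition 2. The polar function of $F\circ P(a^{-1})$ is $F^\circ\circ P(a)$. By Lemma 2, $F^\circ$ is therefore convex along every curve $\tau\mapsto P(a)g^\tau$, which proves (b).

Assume (b), and let $D:=\{s\in\operatorname{int}K:F^\circ(s)\le0\}$. This set is geodesically convex, and it consists of the points $s\in\operatorname{int}K$ with $\langle s,\cdot\rangle\ge\varphi$. By concavity and homogeneity, $\nabla\varphi(x)\in D$ and $\langle\nabla\varphi(x),x\rangle=\varphi(x)$. This proves (c).

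It remains to deduce (a) from either (c) or (d). We verify (1) at a given point $u$. Rescaling with $a=\nabla F(u)^{-1/2}$ and adding a constant, we may assume that $\nabla F(u)=e$ and $F(u)=0$. These operations preserve (c). Now $u\in\operatorname{ri}C$ is a solution of (P), and we claim that

$$-F(x)\le\langle u,\ln\nabla F(x)\rangle,\qquad\forall\,x\in\operatorname{int}K.\tag{10}$$

Under (d) this is immediate. Under (c), a minimizer at $x$ is a supergradient of $\varphi$, so it equals $s:=\nabla\varphi(x)$. Thus $D$ contains $e=\nabla\varphi(u)$ and $s$, and hence it contains $s^\tau$ for $\tau\in[0,1]$. It follows that $\langle u,s^\tau\rangle\ge1$, with equality at $\tau=0$. Differentiating gives $\langle u,\ln s\rangle\ge0$. This is (10), because $\ln s=\ln\nabla F(x)+F(x)e$.

Let $x:=u+\tau h$, $k:=H_uh$ and $d:=\nabla F(x)-e=-\tau k+o(\tau)$. From $\langle x,\nabla F(x)\rangle=1$ we get $\langle u,d\rangle=-\tau\langle h,e+d\rangle$. Hence

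$$\langle u,d\rangle=-\tau\operatorname{tr}h+\tau^2\langle h,k\rangle+o(\tau^2),\qquad\langle u,d^2\rangle=\tau^2\langle u,k^2\rangle+o(\tau^2).\tag{11}$$

Since $\ln(e+d)=d-d^2/2+o(\tau^2)$, inequality (10) becomes

$$-\tau\operatorname{tr}h+\frac{\tau^2}2\langle h,k\rangle\le-\tau\operatorname{tr}h+\tau^2\langle h,k\rangle-\frac{\tau^2}2\langle u,k^2\rangle+o(\tau^2).$$

Thus $\langle u,k^2\rangle\le\langle h,k\rangle$, which is (1) at $u$ with $\kappa=1$. $\square$

## 4 Problem instances with curvature one

### 4.1 Gradient log-convex functions

The instances in [1, Section 4] are shown there to be gradient log-convex on $\operatorname{int}K$ for every admissible linear map $A$. They are closed under rescaling, so the next result covers all of them. We do not claim that gradient log-convexity of $F$ alone, without its rescalings, implies curvature one.

**Proposition 3.** *If every rescaling of $F\in\mathcal F(K)$ is gradient log-convex on $\operatorname{int}K$, then $\kappa(F)=1$.*

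*Proof.* Fix a primitive idempotent $q$. For $\delta>0$, put $b:=q+\delta(e-q)$, $z(x):=\nabla F(x)^{-1}$ and

$$z_\delta(x):=P(b)z(x)=\big(P(b^{-1})\nabla F(x)\big)^{-1}.$$

By hypothesis, $x\mapsto\langle q,\ln z_\delta(x)\rangle$ is concave.

Fix $x$, and choose $c_1,c_2>0$ with $c_1e\preceq z\preceq c_2e$. Then $c_1b^2\preceq z_\delta\preceq c_2b^2$, so

$$\frac1{c_2+\tau}\le\langle q,(z_\delta+\tau e)^{-1}\rangle\le\frac1{c_1+\tau},\qquad\forall\,\tau>0.$$

As $\delta\downarrow0$ we have $z_\delta\to\langle q,z\rangle q$, so the middle term tends to $(\langle q,z\rangle+\tau)^{-1}$. The formula $\ln\lambda=\int_0^\infty[(1+\tau)^{-1}-(\lambda+\tau)^{-1}]\,d\tau$ and dominated convergence then give $\langle q,\ln z_\delta\rangle\to\ln\langle q,z\rangle$.

Hence $x\mapsto\langle q,z(x)\rangle$ is log-concave. It is $1$-homogeneous, and therefore concave. By spectral decomposition, $\langle w,\nabla F(\cdot)^{-1}\rangle$ is concave for every $w\in K$. This property is preserved by rescaling, so to check (1) at $u$ we may assume $\nabla F(u)=e$. By (11),

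$$\langle u,\nabla F(u+\tau h)^{-1}\rangle=1+\tau\operatorname{tr}h+\tau^2\big(\langle u,k^2\rangle-\langle h,k\rangle\big)+o(\tau^2).$$

Concavity forces $\langle u,k^2\rangle\le\langle h,k\rangle$. $\square$

### 4.2 Fidelity and the proof of Corollary 1

For positive semidefinite $r\times r$ matrices, let $\operatorname{Fid}(U,V):=\|U^{1/2}V^{1/2}\|_1$. For $U,V\succ0$, it is standard [19, Section 3.2] that

$$\operatorname{Fid}(U,V)=\min_{Y\succ0}\tfrac12\big(\langle U,Y\rangle+\langle V,Y^{-1}\rangle\big),$$

with minimizer $Y(U,V):=U^{-1/2}(U^{1/2}VU^{1/2})^{1/2}U^{-1/2}$. Thus $f:=\ln\operatorname{Fid}$ belongs to $\mathcal F(\mathbb H^r_+\times\mathbb H^r_+)$, where $\mathbb H^r_+$ is the Hermitian positive semidefinite cone. The set $\{(Y,Y^{-1})/2:Y\succ0\}$ is geodesically convex, because inversion preserves geodesics. By Theorem 2, $\kappa(f)=1$.

A rank factorization of the Choi matrix of $\Phi$ gives $\Phi(X)=\sum_{j=1}^rA_jXB_j^H$, where each of the families $\{A_j\}$ and $\{B_j\}$ is linearly independent. Define

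$$\Psi_0(X):=\big[\operatorname{tr}(A_jXA_l^H)\big]_{j,l=1}^r,\qquad\Psi_1(X):=\big[\operatorname{tr}(B_jXB_l^H)\big]_{j,l=1}^r.$$

By the maximum output fidelity formula (see [12] or [19, Section 3.3]),

$$\|\Phi\|_\diamond=\max\big\{\operatorname{Fid}(\Psi_0(X_0),\Psi_1(X_1)):\ X_0,X_1\succeq0,\ \operatorname{tr}X_0=\operatorname{tr}X_1=1\big\}.$$

We may restrict $X_0$ to the range of $\sum_jA_j^HA_j$ and $X_1$ to the range of $\sum_jB_j^HB_j$ without changing the maximum. After this restriction, each $\Psi_i^*$ preserves positive definiteness. By linear independence, so does each $\Psi_i$. Proposition 1(i) now shows that

$$F(X_0,X_1):=\ln\operatorname{Fid}(\Psi_0(X_0),\Psi_1(X_1))$$

has curvature one, on a cone of rank $n\le2m$. The constraint in (P) is $\operatorname{tr}X_0+\operatorname{tr}X_1=1$. Since $\operatorname{Fid}(\alpha U,\alpha'V)=\sqrt{\alpha\alpha'}\operatorname{Fid}(U,V)$, we have $F^*=\ln(\|\Phi\|_\diamond/2)$. By Theorem 1 with $x^0=e/n$ and $T=\lceil\ln(2m)/\varepsilon\rceil$, the number $2\exp(F(\bar x^T))$ lies in the required interval. $\square$

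Explicitly, one iteration computes $Y:=Y(\Psi_0(X_0),\Psi_1(X_1))$, sets

$$X_0\leftarrow\exp\big(\ln X_0+\ln\Psi_0^*(Y)\big),\qquad X_1\leftarrow\exp\big(\ln X_1+\ln\Psi_1^*(Y^{-1})\big),$$

and normalizes the total trace. It applies each of $\Psi_0,\Psi_1,\Psi_0^*,\Psi_1^*$ once and uses a bounded number of eigendecompositions of order at most $\max\{m,r\}$.

**Remark 1.** Gradient log-convexity fails already for diagonal $2\times2$ matrices. There $F(x)=\ln(\sqrt{x_1x_2}+\sqrt{x_3x_4})$, and $\ln\nabla_1F(x)\to-\infty$ as $x\to(\frac13,0,\frac13,\frac13)$. A finite convex function on $\operatorname{ri}C$ is bounded below, so $\ln\nabla_1F$ is not convex.

## 5 The lower bounds in Theorem 3

Write $E:=\exp_\kappa$. On $[0,\infty)$ this function is convex, with $E'\ge1$ and $1+v\le E(v)\le\exp(v)$.

**Proposition 4.** *Let $\kappa\ge1$ and $0<\varepsilon\le1/10$. If an integer $J\ge0$ satisfies*

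$$15J^2E'(6\varepsilon J)<n,\tag{12}$$

*then $\mathcal N(K,\kappa,\varepsilon)\ge(J+1)/4-1$.*

The case $J=0$ is trivial, so let $J\ge1$. We first work on $K=\mathbb R^n_+$, with unit vectors $e_i$ and entrywise product $\odot$. The construction hides a chain of coordinates behind increasing offsets. This idea goes back to Nemirovski and Yudin [20], and is used with coordinates of small mass in [11].

For $\pi\in[n]^J$, define

$$v^j:=\frac{j\varepsilon}{J}\,e+5\varepsilon J\,e_{\pi_j}\quad(j\in[J]),\qquad\varphi_\pi(x):=\min_{v\in\operatorname{conv}\{v^1,\dots,v^J\}}\langle x,E(v)\rangle.$$

All entries of each such $v$ lie in $[0,6\varepsilon J]$. Let $\xi$ be a random vector with a fixed $C^\infty$ density supported in $[0,\varepsilon]^n$, and put

$$F_\pi(x):=\mathbb E_\xi\ln\varphi_\pi(x\odot\exp\xi).$$

Monotonicity and homogeneity of $\varphi_\pi$ give

$$\ln\varphi_\pi\le F_\pi\le\ln\varphi_\pi+\varepsilon.\tag{13}$$

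**Lemma 3.** *We have $F_\pi\in\mathcal F(\mathbb R^n_+)$ and $\kappa(F_\pi)\le\kappa$.*

*Proof.* The function $F_\pi$ inherits concavity and logarithmic homogeneity from $\ln\varphi_\pi$. In the coordinates $\ln x$ it is a convolution with a smooth density, so it is $C^\infty$. Its gradient is positive, because $\varphi_\pi(x+\tau e_i)\ge\varphi_\pi(x)+\tau$ for $\tau\ge0$.

If $\kappa=1$, let $\chi(y):=\exp(y)$. If $\kappa>1$, let $\chi(y):=y^{-\beta}$ for $y>0$, where $\beta:=1/(\kappa-1)$. In both cases $\chi''=\kappa(\chi')^2/\chi$. Differentiating twice shows that (2) is equivalent to the convexity of $y\mapsto F_\pi(\chi(y))$, with $\chi$ applied entrywise. Multiplying $x$ by $\exp\xi$ is an affine change of $y$. So it suffices to show that $\ln\varphi_\pi(\chi(y))$ is convex.

For $\kappa=1$, this function is a partial minimum of the jointly convex function $\ln\sum_i\exp(y_i+v_i)$, and so it is convex.

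For $\kappa>1$, each term $\chi(y_i)E(v_i)=(1+\sigma v_i)^{\beta+1}/y_i^\beta$ is a perspective of a convex function, and so it is jointly convex. Hence $\varphi_\pi\circ\chi$ is convex and homogeneous of degree $-\beta$. Then $(\varphi_\pi\circ\chi)^{-1/\beta}$ is positive, quasiconcave and $1$-homogeneous, hence concave. Taking its logarithm and multiplying by $-\beta$ finishes the proof. $\square$

Call an index $i$ *light* for $x>0$ if $x_i\le2\langle e,x\rangle/n$. At least half of the indices are light.

**Lemma 4.** *Suppose that $\pi_j$ is light for $x$. Then, near $x$, the function $F_\pi$ is determined by $\pi_1,\dots,\pi_j$. If moreover $x\in\operatorname{ri}C$, then $F_\pi^*-F_\pi(x)>\varepsilon$.*

*Proof.* Since $2\exp(\varepsilon)<3$, every $z=x'\odot\exp\xi$ with $x'$ close enough to $x$ satisfies $z_{\pi_j}\le3\langle e,z\rangle/n$. Let $v=\sum_l\lambda_lv^l$ attain $\varphi_\pi(z)$. For $l>j$, (12) gives

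$$\big\langle z\odot E'(v),\,v^l-v^j\big\rangle\ge\frac\varepsilon J\langle e,z\rangle-5\varepsilon J\,z_{\pi_j}E'(6\varepsilon J)>0.$$

Moving weight from $v^l$ to $v^j$ would thus decrease the objective. Hence $\lambda_l=0$ for all $l>j$, which proves the first claim.

If $x\in\operatorname{ri}C$, then by (12),

$$\varphi_\pi(x)\le\langle x,E(v^j)\rangle\le E(\varepsilon)+\frac2n\cdot5\varepsilon J\,E'(6\varepsilon J)<\exp(\varepsilon)+\varepsilon\le\exp(2\varepsilon).$$

So $F_\pi(x)<3\varepsilon$ by (13). On the other hand, the point $w:=J^{-1}\sum_le_{\pi_l}\in C$ satisfies $\langle w,v^l\rangle\ge5\varepsilon$ for every $l$, and hence $\varphi_\pi(w)\ge1+5\varepsilon$. By (13) and the continuity of $\varphi_\pi$ on $C$, we get $F_\pi^*\ge\ln(1+5\varepsilon)\ge4\varepsilon$. $\square$

*Proof of Proposition 4.* Draw $\pi_1,\dots,\pi_J$ independently and uniformly from $[n]$, and fix the internal randomness of an algorithm that makes $N$ queries. Let $x^1,\dots,x^N$ be its queries and $x^{N+1}$ its output. Set $R_0:=0$. Let $R_t$ be the least $j$ with $R_{t-1}<j\le J$ such that $\pi_j$ is light for $x^t$, and set $R_t:=J+1$ if there is none.

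By Lemma 4 and induction, for $j\le J$ the event $\{R_{t-1}=j\}$ is determined by $\pi_1,\dots,\pi_j$, and on this event so is $x^t$. Conditionally on these entries, the later entries are independent and each is light for $x^t$ with probability at least $1/2$. Thus $\mathbb E[R_t-R_{t-1}]\le2$.

By Lemma 4, the algorithm can succeed only if $R_{N+1}=J+1$. By Markov's inequality, this has probability at most $2(N+1)/(J+1)$. The same bound holds after averaging over the internal randomness. A success probability of $1/2$ on every instance therefore requires $N\ge(J+1)/4-1$.

For a general cone, fix a Jordan frame $\{q_i\}$ and let $Ax:=(\langle q_i,x\rangle)_{i=1}^n$. This map satisfies the hypotheses of Proposition 1(i) and sends $\operatorname{ri}C$ onto the relative interior of the simplex. So $\kappa(F_\pi\circ A)\le\kappa$, and any algorithm for the functions $F_\pi\circ A$ yields one for the functions $F_\pi$ with the same number of queries. $\square$

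*Proof of the lower bounds in (3) and (4).* Suppose $w\ge0$ satisfies $15w^2E'(6w)<n\varepsilon^2$. Then $J:=\lfloor w/\varepsilon\rfloor$ satisfies (12), and so $\mathcal N(K,\kappa,\varepsilon)\ge w/(4\varepsilon)-1$.

For $\kappa=1$, take $w:=\ln(n\varepsilon^2)/10$. The requirement holds because $15w^2<\exp(4w)$.

For $\kappa>1$, let $W:=(n\varepsilon^2)^\gamma\ge1$ and $w:=W/8$. Since $\sigma\beta=1/\kappa$ and $2+\beta=1/\gamma$,

$$15w^2E'(6w)=\frac{15}{64}W^2\Big(1+\frac{3\sigma W}4\Big)^\beta\le\frac{15}{64}\exp(3/4)\,W^{2+\beta}<n\varepsilon^2.\qquad\square$$

## 6 The upper bounds in Theorem 3

The upper bound in (3) is Theorem 1. For (4), we combine Proposition 2 with three known devices: the damped update of [21], gradient queries at a running sum [22], and width reduction [8].

Let $\kappa>1$, $n\ge2$ and $0<\varepsilon\le1/10$. Set

$$\Lambda:=\max\Big\{2^\kappa n^{1-\gamma},\frac{3\kappa}\varepsilon\Big\},\qquad\eta:=\frac{\Lambda^{1/\kappa}-1}{\Lambda-1},\qquad T:=\Big\lceil\frac{\ln n}{\eta\varepsilon}\Big\rceil,\qquad\nu:=\frac{\varepsilon T}n.$$

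Note that $\Lambda^{-\sigma}/2\le\eta<1$. Start from $x^0:=e/n$ and $y:=\nu e$. For $t=0,\dots,T-1$, perform the following steps, where $\varphi=\exp(F)$.

1. Set $y\leftarrow y+x^t$.
2. While $\lambda_{\max}(\nabla\varphi(y))>\Lambda$, set $y\leftarrow y+\nu q$, where $q$ is a primitive idempotent belonging to this eigenvalue. We call this a *boost*.
3. Set $s^t:=\nabla\varphi(y)$, and
$$\hat x^{t+1}:=\exp\big(\ln x^t+\ln((1-\eta)e+\eta s^t)\big),\qquad x^{t+1}:=\hat x^{t+1}/\operatorname{tr}(\hat x^{t+1}).$$

After each change of $y$, the procedure queries the oracle at $y$, and it stops early if $\varphi(y)\ge\operatorname{tr}(y)$. Its output is $y/\operatorname{tr}(y)$.

**Proposition 5.** *If $\kappa(F)\le\kappa$, the procedure makes at most $T+2n^\gamma/\varepsilon+1$ queries. If also $F^*\ge0$, its output has objective value at least $-4\varepsilon$.*

We need two lemmas.

**Lemma 5.** *If $\kappa(F)\le\kappa$, $y\in\operatorname{int}K$ and $0\preceq h\preceq y$, then $\varphi(y+h)\ge\varphi(y)+\langle\nabla\varphi(y),h\rangle/(2\kappa)$.*

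*Proof.* Assume $h\ne0$. For $\tau\ge0$, let $x:=y+\tau h$, $g:=\nabla F(x)$ and $k:=H_xh$. Apply Lemma 1 to $B=\langle h,\cdot\rangle$, then use $h\preceq x$ and (1):

$$\frac{\langle h,k\rangle^2}{\langle h,g\rangle}\le\langle h,P(k)g^{-1}\rangle\le\langle x,P(k)g^{-1}\rangle\le\kappa\langle h,k\rangle.$$

Hence $p(\tau):=\langle\nabla F(y+\tau h),h\rangle$ satisfies $p'\ge-\kappa p$. Integrating, we get

$$F(y+h)-F(y)\ge p(0)\,\frac{1-\exp(-\kappa)}\kappa\ge\frac{p(0)}{2\kappa}.$$

Exponentiate, and use $\exp(v)\ge1+v$ and $\nabla\varphi=\varphi\nabla F$. $\square$

**Lemma 6.** *For $0<\lambda\le\Lambda$, we have $\ln(1-\eta+\eta\lambda)\ge\eta\ln_\kappa\lambda$.*

*Proof.* The difference of the two sides vanishes at $\lambda=1$. Its derivative has the sign of $\lambda^{1/\kappa}-(1-\eta+\eta\lambda)$. This concave function vanishes at $1$ and at $\Lambda$, so it is nonpositive on $(0,1]$ and nonnegative on $[1,\Lambda]$. $\square$

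*Proof of Proposition 5.* The point $y$ only increases in the order $\succeq$. Thus $\varphi(y)$ never decreases, and $\nu q\preceq\nu e\preceq y$ at every boost. By Lemma 5, after $b$ boosts,

$$\varphi(y)\ge\frac{b\nu\Lambda}{2\kappa},\qquad\operatorname{tr}(y)\le(1+\varepsilon)T+b\nu.$$

Since $\Lambda\ge30\kappa$, we have $\Lambda/(2\kappa)-1\ge(1+\varepsilon)\Lambda/(3\kappa)$. So, as long as $\varphi(y)<\operatorname{tr}(y)$,

$$b\nu<\frac{3\kappa T}\Lambda\le\varepsilon T,\qquad\text{and hence}\qquad b<\frac{3\kappa n}{\varepsilon\Lambda}\le\frac{2n^\gamma}\varepsilon.\tag{14}$$

This proves the bound on the number of queries.

Now let $F^*\ge0$. An early stop gives an output with nonnegative objective value, so assume that all $T$ rounds are completed. Let $y^t$ be the value of $y$ at the end of round $t$, and let $y^{-1}:=\nu e$.

At the point $y^t/\varphi(y^t)$, the function $F$ has value $0$ and gradient $s^t$. Since $s^t\preceq\Lambda e$, Lemma 6 and Proposition 2 give

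$$\big\langle x^*,\ln((1-\eta)e+\eta s^t)\big\rangle\ge\eta\langle x^*,\ln_\kappa s^t\rangle\ge\eta F^*\ge0.$$

By (6), we also have $\ln\operatorname{tr}(\hat x^{t+1})\le\eta(\langle x^t,s^t\rangle-1)$. Combining the two bounds and summing,

$$\ln n\ge\langle x^*,\ln x^T-\ln x^0\rangle\ge\eta\sum_{t=0}^{T-1}\big(1-\langle x^t,s^t\rangle\big).$$

Concavity of $\varphi$ gives $\varphi(y^t)-\varphi(y^{t-1})\ge\langle s^t,y^t-y^{t-1}\rangle\ge\langle s^t,x^t\rangle$. Therefore

$$\varphi(y^{T-1})\ge T-\frac{\ln n}\eta\ge(1-\varepsilon)T.$$

By (14), $\operatorname{tr}(y^{T-1})\le(1+2\varepsilon)T$. The output thus has objective value at least $\ln\frac{1-\varepsilon}{1+2\varepsilon}\ge-4\varepsilon$. $\square$

*Proof of the upper bound in (4).* We use bisection. Maintain an interval $[\alpha_0,\alpha_1]$ with $F^*\le\alpha_1$, together with a feasible point of value at least $\alpha_0-4\varepsilon$. By (7), we can start from the point $e/n$ and an interval of length $\ln n$.

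Let $\alpha$ be the midpoint, and run the procedure on $F-\alpha$. If the output has $F$-value at least $\alpha-4\varepsilon$, keep it and set $\alpha_0:=\alpha$. Otherwise Proposition 5 shows that $F^*<\alpha$, and we set $\alpha_1:=\alpha$. After $\lceil\log_2(\ln(n)/\varepsilon)\rceil$ runs, the retained point has gap at most $5\varepsilon$.

Finally, replace $\varepsilon$ by $\varepsilon/5$. Since $\varepsilon\ge n^{-1/2}$ and $\gamma<1/2$, we have $\Lambda=O_\kappa(n^{1-\gamma})$. Because $\sigma(1-\gamma)=\gamma$, this gives $1/\eta=O_\kappa(n^\gamma)$. Each run therefore makes $O_\kappa(n^\gamma\ln(n)/\varepsilon)$ queries, and there are $O(\ln n)$ runs. This completes the proof of Theorem 3. $\square$
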